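# IMPLICIT FUNCTION THEOREMS IN BANACH SPACES WITHOUT CONTINUITY OF THE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

Consider the implicit map $G(p)=\{x\mid 0\in F(p,x)\}$ of an inclusion in Banach spaces. N. D. Yen [18] obtained lower semicontinuity and the pseudo-Lipschitz property of $G$ from prederivatives of $F(p,\cdot)$ whose Banach constants are bounded below. Prederivatives at different points need not be related to each other in any way. His conclusion, however, stops short of the classical one. Even for an equation with invertible derivatives, it does not say that $G$ is a function, or that it has a continuous selection. We show that the classical conclusion is true for Fréchet derivatives and false for Gâteaux derivatives.

The first part contains an inverse function theorem (Theorem 2.1), whose simplest case is the following.

*Let $f$ be Fréchet differentiable at every point of an open subset of a Banach space. If every $f'(x)$ is invertible and $\|f'(x)^{-1}\|$ is locally bounded, then $f$ is a local homeomorphism.*

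Neither continuity nor local boundedness of $f'$ is assumed. The bound on the inverse may be replaced by local properness of $f$. The derivative may be replaced by a bi-Lipschitz first order approximation or, under a separability condition, by a compact convex set of invertible operators. In particular, the Hadamard–Lévy theorem holds without continuity of the derivative.

In finite dimensions the result for derivatives is due to Černavskii [1] and Saint Raymond [17]; see also [14] and, for nonsmooth maps, [7]. These proofs rest on local compactness or degree theory. Saint Raymond also showed that invertibility of the derivative alone is not enough in infinite dimensions. The nonsmooth theorems of Clarke [2], Robinson [16] and Páles [12] use approximations valid for *pairs* of nearby points; see [3] for a survey and [11] for a recent variant in Banach spaces. The global theorems of John [9] and Plastock [13] start from a local homeomorphism. We keep the Baire category argument of the finite-dimensional proofs, and replace the degree by a homotopy equivalence between complements of closed sets.

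The second part concerns Gâteaux derivatives. Ekeland [5] proved local surjectivity when they have uniformly bounded right inverses. Ekeland and Séré [6] obtained a continuous right inverse under a further hypothesis limiting the oscillation of the derivative. We show that some further hypothesis is necessary (Theorem 3.1):

*There is a Lipschitz, everywhere Gâteaux differentiable map of $\ell^2$, with uniformly invertible derivatives, which is injective on no ball and has a continuous right inverse on no ball.*

As an application of the first part, we prove Robinson's theorem [15] for inclusions $0\in f(p,x)+N(x)$ with $f$ merely Fréchet differentiable in $x$. Here the linearizations at all nearby points are assumed strongly regular with a common modulus. Derivatives that are surjective but not injective are not treated in this paper.

## 1. PRELIMINARIES

**1.** Throughout, $X$ and $Y$ are real Banach spaces and $\Omega\subset X$ is open. We write $B(x,r)$ for an open ball and $d[x,E]$ for the distance to a set. For $f:\Omega\to Y$ put
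$$D^-f(x)=\liminf_{h\to0}\frac{\|f(x+h)-f(x)\|}{\|h\|}.$$

**DEFINITION 1.1.** The map $f$ is *pointwise nonsingular* if (A) or (B) holds.

(A) For every $x\in\Omega$ there is a bi-Lipschitz homeomorphism $T_x$ of a neighbourhood of $x$ onto a neighbourhood of $f(x)$ such that $T_x(x)=f(x)$ and
$$\|f(x')-T_x(x')\|=o(\|x'-x\|)\qquad(x'\to x).$$

(B) For every $x\in\Omega$ there is a norm compact convex set $\Delta(x)$ of invertible operators from $X$ to $Y$ such that
$$d[f(x+h)-f(x),\Delta(x)h]=o(\|h\|)\qquad(h\to0),$$
and $\bigcup_x\Delta(x)$ is separable in the operator norm.

*Remark 1.1.* Either condition implies continuity of $f$. If $f$ has an invertible Fréchet derivative everywhere, then (A) holds and $D^-f(x)=\|f'(x)^{-1}\|^{-1}$. In (B), the map $h\mapsto\Delta(x)h$ is a prederivative in the sense used in [18], and $D^-f(x)$ is at least its Banach constant $\min_{A\in\Delta(x)}\|A^{-1}\|^{-1}$. The separability condition is automatic in finite dimensions.

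**DEFINITION 1.2.** The map $f$ has the *continuation property* if every point of $\Omega$ is the centre of a closed ball $Q\subset\Omega$ such that each path $\xi:[0,1)\to Q$ with $f\circ\xi$ affine has a cluster point as $t\to1$.

**LEMMA 1.1.** *If $D^-f\ge\gamma>0$ along a path $\xi$ and $f\circ\xi$ is $\ell$-Lipschitz, then $\xi$ is $(\ell/\gamma)$-Lipschitz. The continuation property holds if $D^-f$ is locally bounded away from zero. It also holds if $f$ is proper on a closed ball around each point, as every continuous map is when $\dim X<\infty$.*

*Proof.* At every $t$ we have $\limsup_{t'\to t}\|\xi(t')-\xi(t)\|/|t'-t|\le\ell/\gamma$. This gives the first assertion, and completeness gives the second. In the proper case the path stays in a compact set. ∎

The following facts are classical; see [9, 13].

**LEMMA 1.2.** *Let $O\subset X$ be open and let $f:O\to Y$ be a local homeomorphism.*

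*(i) If a lift over $[0,1)$ of a path defined on $[0,1]$ has a cluster point in $O$ as $t\to1$, it extends to $[0,1]$.*

*(ii) Let $W\ni f(x_0)$ be open and convex. If every segment in $W$ starting at $f(x_0)$ lifts from $x_0$, the endpoints of the lifts define a continuous right inverse of $f$ on $W$. Consequently, if all segments in an open set $O'\supset f(O)$ lift from all preimages of their initial points, then $f$ is a covering over each component of $O'$ that $f(O)$ meets.*

*(iii) If $s$ is a continuous right inverse on an open set $W$, then $\{x\in f^{-1}(W)\mid s(f(x))=x\}$ is open and closed in $f^{-1}(W)$.*

We also use Dugundji's construction [4]. Let $Z\subset Y$ be closed and nonempty, and let $Z_0$ be dense in $Z$. There are a locally finite continuous partition of unity $(\lambda_i)$ on $Y\setminus Z$ and points $z_i\in Z_0$ such that
$$\|y-z_i\|\le3\,d[y,Z]\quad\text{whenever }\lambda_i(y)>0.\tag{1.1}$$
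Indeed, take a partition subordinate to the balls $B(y,d[y,Z]/4)$, and assign to each ball a point of $Z_0$ within $2d[y,Z]$ of its centre.

**2.** Fix a closed set $E\subset X$ and a point $a\in E$. We consider maps $u$ that are defined on $E$ and on a neighbourhood of $a$, and are continuous on that neighbourhood. The neighbourhood may be shrunk whenever necessary.

**DEFINITION 1.3.** Such a map is *adapted* if for some $C\ge1$
$$C^{-1}\|x-b\|\le\|u(x)-u(b)\|\le C\|x-b\|\tag{1.2}$$
for all $b\in E$ and all $x$ in its domain. We write $u\simeq v$ if $u$ and $v$ are joined, near $a$, by a homotopy that is fixed on $E$ and consists of adapted maps with a common constant.

An adapted map $u$ is an *equivalence* if there is a map $g$, adapted for the pair $(u(E),u(a))$, such that $g\circ u\simeq\mathrm{id}$ and $u\circ g\simeq\mathrm{id}$.

An adapted map is bi-Lipschitz on $E$, so $u(E)$ is closed. It sends points outside $E$ to points outside $u(E)$. Compositions of adapted maps are adapted, and composition respects $\simeq$. Hence a composition of equivalences is an equivalence, and so is any map $v\simeq u$ when $u$ is one.

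If $u$ satisfies (1.2) and $v=u$ on $E$, the straight line homotopy shows that
$$\|v(x)-u(x)\|\le\frac{d[x,E]}{2C}\ \text{ near }a\quad\Longrightarrow\quad v\text{ is adapted and }v\simeq u.\tag{1.3}$$

The next two lemmas are the main tools of the first part.

**LEMMA 1.3.** *Let $k\ge1$, $\varepsilon=1/(30k^3)$ and $\rho>0$. Let $u$ be continuous on an open set $U\supset E$. Suppose that for each $b$ in a dense subset $D$ of $E$ there is a $k$-bi-Lipschitz map $T_b:U\to Y$ such that*
$$T_b(U)\supset B(u(b),\rho),\qquad\|u(x)-T_b(x)\|\le\varepsilon\|x-b\|\quad(x\in U).$$
*Then $u$ is an equivalence, and (1.2) holds on $U$ with $C=2k$.*

*Proof.* Inequality (1.2) is clear for $b\in D$, and extends to $b\in E$ by continuity.

Put $Z=u(E)$ and take (1.1) with $z_i=u(b_i)$, $b_i\in D$. Let $g=(u|_E)^{-1}$ on $Z$. For $y\notin Z$ near $u(a)$ put
$$g_i(y)=T_{b_i}^{-1}(y),\qquad g(y)=\sum_i\lambda_i(y)g_i(y),\qquad d=d[y,Z].$$
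Only indices with $\lambda_i(y)>0$ are considered. As $y\to u(a)$, the corresponding points $b_i$ and $g_i(y)$ tend uniformly to $a$. Thus $g$ is defined near $u(a)$ and takes values in $U$.

For $x\in U$ the hypothesis gives
$$\|x-g_i(y)\|\le k\|u(x)-y\|+k\varepsilon\|x-b_i\|,\tag{1.4}$$
$$\|u(x)-y\|\le k\|x-g_i(y)\|+\varepsilon\|x-b_i\|.\tag{1.5}$$

Since $\|g_i(y)-b_i\|\le3kd$, inequality (1.5) yields $\|u(g_i(y))-y\|\le3k\varepsilon d\le d$. By (1.1) and (1.2), it follows that $\|g_i(y)-b_j\|\le8kd$. Now (1.4), with index $j$ and $x=g_i(y)$, gives
$$\|g_i(y)-g_j(y)\|\le11k^2\varepsilon d.$$
Therefore $\|g(y)-g_i(y)\|\le11k^2\varepsilon d$ and $\|g(y)-b_i\|\le4kd$. Another use of (1.5) gives
$$\|u(g(y))-y\|\le15k^3\varepsilon d=\tfrac12d[y,Z].\tag{1.6}$$

If $y=u(x)$ with $x\notin E$, then $\|x-b_i\|\le6kd$ and $d\le2k\,d[x,E]$. So (1.4) gives
$$\|g(u(x))-x\|\le12k^3\varepsilon\,d[x,E]\le\tfrac12d[x,E].\tag{1.7}$$

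By (1.2) and (1.6), the quantities $\|g(y)-b\|$ and $\|y-u(b)\|$ are comparable, uniformly in $b\in E$. Hence $g$ is continuous also at the points of $Z$, and is adapted. Finally, apply (1.3) to (1.6) and (1.7). ∎

**LEMMA 1.4.** *Let $u$ be continuous on an open set $U\supset E$, and let $A:X\to Y$ be a linear isomorphism. Suppose that all the maps $u_s=(1-s)u+sA$, $0\le s\le1$, satisfy (1.2) on $U$ with the same $C$. Then $u$ is an equivalence.*

*Proof.* The map $u_1=A$ is an equivalence. It suffices to find $\delta>0$ such that $u_{s'}$ is an equivalence whenever $u_s$ is one and $|s'-s|\le\delta$.

The difference $\psi=u_{s'}-u_s$ satisfies
$$\|\psi(x)-\psi(b)\|\le2C\delta\|x-b\|\qquad(x\in U,\ b\in E).$$
Take (1.1) for $Z=u_s(E)$, with $z_i=u_s(b_i)$. Define $\varphi:Y\to Y$ by
$$\varphi(u_s(b))=u_{s'}(b)\quad(b\in E),\qquad\varphi(y)=y+\sum_i\lambda_i(y)\psi(b_i)\quad(y\notin Z).$$

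If $z\in Z$ and $\lambda_i(y)>0$, then $\|z_i-z\|\le4\|y-z\|$. Consequently
$$\|\varphi(y)-\varphi(z)-(y-z)\|\le8C^2\delta\|y-z\|\qquad(y\in Y,\ z\in Z).$$
Thus $\varphi$ is continuous. If $8C^2\delta\le1/30$, it is an equivalence by Lemma 1.3, with $k=1$ and translations as the approximating maps.

For $x\in U\setminus E$ and the indices with $\lambda_i(u_s(x))>0$, we have $\|x-b_i\|\le3C^2d[x,E]$. Hence
$$\|\varphi(u_s(x))-u_{s'}(x)\|\le\max_i\|\psi(b_i)-\psi(x)\|\le6C^3\delta\,d[x,E].$$
If also $12C^4\delta\le1$, then $\varphi\circ u_s\simeq u_{s'}$ by (1.3). ∎

## 2. LOCAL INVERTIBILITY FROM POINTWISE DATA

**THEOREM 2.1.** *If $f:\Omega\to Y$ is pointwise nonsingular and has the continuation property, then $f$ is a local homeomorphism. If moreover $D^-f\ge\gamma>0$ on $\Omega$, its local inverses are $(1/\gamma)$-Lipschitz on balls.*

*Proof.* The last assertion follows from the first and Lemma 1.1.

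Let $S$ be the set of points at which $f$ is not a local homeomorphism onto an open subset of $Y$. It is closed in $\Omega$, and hence is a Baire space. Suppose that $S\ne\emptyset$.

*Step 1. There are $a\in S$, a ball $U=B(a,r)\subset\Omega$ and a closed set $E\subset U$ with the following properties: $E$ coincides with $S$ in $B(a,r/2)$, the map $f$ satisfies (1.2) on $U$, and $f$ is an equivalence for $(E,a)$.*

Assume (A). For an integer $k\ge1$ let $S_k$ consist of the points $b\in S$ such that:

- $B(b,1/k)\subset\Omega$, and $T_b$ is defined and $k$-bi-Lipschitz on this ball;
- the image of this ball under $T_b$ contains $B(f(b),1/k^2)$;
- $\|f(x)-T_b(x)\|\le\|x-b\|/(30k^3)$ on this ball.

Every point of $S$ belongs to some $S_k$. By Baire's theorem there are $k$, $a\in S_k$ and $r<1/(2k)$ such that $D=S_k\cap B(a,r/2)$ is dense in $S\cap B(a,r/2)$. Let $E$ be the closure of $D$. Lemma 1.3 applies with $\rho=r/(2k)$.

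Assume (B), and fix a countable dense subset $\mathcal D$ of $\bigcup_x\Delta(x)$. Consider the finite sets $\mathcal F\subset\mathcal D$ whose convex hulls consist of invertible operators, and put
$$m_{\mathcal F}=\min\{\|A^{-1}\|^{-1}\mid A\in\operatorname{co}\mathcal F\}>0.$$
Let $S_{\mathcal F,k}$ consist of the points $b\in S$ such that $B(b,1/k)\subset\Omega$ and
$$d[f(x)-f(b),(\operatorname{co}\mathcal F)(x-b)]\le\tfrac12m_{\mathcal F}\|x-b\|\qquad(x\in B(b,1/k)).\tag{2.1}$$

These countably many sets cover $S$. Indeed, given $b$, put $m=\min_{A\in\Delta(b)}\|A^{-1}\|^{-1}$ and choose $\mathcal F$ within Hausdorff distance $m/8$ of $\Delta(b)$. By convexity of $\Delta(b)$, all members of $\operatorname{co}\mathcal F$ are invertible and $m_{\mathcal F}\ge7m/8$. The left side of (2.1) is at most $(m/4)\|x-b\|$ for $x$ near $b$.

Baire's theorem gives $\mathcal F,k,a,r,E$ as before. By continuity, (2.1) holds for all $b\in E$ and $x\in U$. Fix $A\in\mathcal F$. Since $\operatorname{co}\mathcal F$ is convex, (2.1) holds also for each map $(1-s)f+sA$, $0\le s\le1$. These maps therefore satisfy (1.2) with a common constant, and Lemma 1.4 applies.

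*Step 2. Near $a$, the map $f$ is a covering outside $E$.*

Put $y_0=f(a)$ and $Z=f(E)$, and let $C$ be the constant in (1.2). Choose $r_1<r/2$ so that $\overline B(a,r_1)$ is contained in the ball of Definition 1.2 at $a$. Set
$$W=B(y_0,r_1/C),\qquad O=\{x\in B(a,r_1)\mid f(x)\in W\setminus Z\}.$$
The set $O$ misses $E$, and hence misses $S$. So $f$ is a local homeomorphism on $O$.

Take a segment in $W\setminus Z$ and a lift of it in $O$, defined on a half-open initial interval. By the continuation property, the lift has a cluster point $x^*\in\overline B(a,r_1)$ at the open end. Then $f(x^*)$ lies on the segment, and
$$\|x^*-a\|\le C\|f(x^*)-y_0\|<r_1.$$
Thus $x^*\in O$, and the lift can be continued. By Lemma 1.2, $f|_O$ is a covering over every component of $W\setminus Z$ that it meets.

*Step 3. This covering has exactly one sheet near $a$.*

Let $g$ be as in Definition 1.3, and let $H$ be an adapted homotopy from $f\circ g$ to the identity. On a sufficiently small ball $W_1$ about $y_0$ we have
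$$g(W_1\setminus Z)\subset O,\qquad H((W_1\setminus Z)\times[0,1])\subset W\setminus Z.$$
Lift $H$, starting from $g$. The end of the lifted homotopy is a continuous map $s:W_1\setminus Z\to O$ with $f\circ s=\mathrm{id}$.

Let $x\notin E$ be close to $a$. The homotopy $\mathrm{id}\simeq g\circ f$ joins $x$ to $g(f(x))$. The lift of $H$ then joins $g(f(x))$ to $s(f(x))$. Both homotopies are adapted, so the resulting path lies in $O\cap f^{-1}(W_1)$ once $x$ is close enough to $a$. Its endpoint $s(f(x))$ is a fixed point of $s\circ f$. By Lemma 1.2(iii), so is its initial point. Thus $s(f(x))=x$.

Extend $s$ to $W_1\cap Z$ by $(f|_E)^{-1}$. By (1.2),
$$\|s(y)-b\|\le C\|y-f(b)\|\qquad(y\in W_1,\ b\in E),$$
so the extension is continuous. We have $f\circ s=\mathrm{id}$ near $y_0$ and $s\circ f=\mathrm{id}$ near $a$. This contradicts $a\in S$. ∎

**COROLLARY 2.1** (Hadamard–Lévy theorem). *Let $f:X\to Y$ be pointwise nonsingular. Suppose that $f$ is proper, or that*
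$$\int_0^\infty\gamma(r)\,dr=\infty,\qquad\text{where }\gamma(r)=\inf_{\|x\|\le r}D^-f(x).$$
*Then $f$ is a homeomorphism onto $Y$. In particular, this holds if $f$ is everywhere Fréchet differentiable, every $f'(x)$ is invertible, and $\sup_x\|f'(x)^{-1}\|<\infty$.*

*Proof.* In the second case $\gamma$ is positive and nonincreasing. So in both cases $f$ is a local homeomorphism, by Lemma 1.1 and Theorem 2.1.

Let $\xi$ be a partial lift of a segment traversed at speed $\ell$. In the first case $\xi$ stays in a compact set. In the second case, the function $\int_0^{\|\xi(t)\|}\gamma(r)\,dr$ has upper right derivative at most $\ell$. Hence $\xi$ is bounded, and therefore Lipschitz. In both cases the lift can be continued. Thus $f$ is a covering of the simply connected space $Y$ by the connected space $X$. ∎

*Remark 2.1.* For $X=Y=\mathbb R^n$, Theorem 2.1 needs no hypothesis beyond (A) or (B). It therefore contains the theorem of Černavskii and Saint Raymond. Taking generalized Jacobians for $\Delta(x)$, we also recover Clarke's theorem.

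## 3. FAILURE FOR GÂTEAUX DERIVATIVES

**THEOREM 3.1.** *There are a map $F:\ell^2\to\ell^2$ and a constant $K$ such that:*

1. *$F$ is $K$-Lipschitz and Gâteaux differentiable at every point;*
2. *every $F'(x)$ is invertible, with $\|F'(x)\|\le K$ and $\|F'(x)^{-1}\|\le K$;*
3. *$d[x,F^{-1}(y)]\le K\|F(x)-y\|$ for all $x,y$;*
4. *$F$ is not injective on any nonempty open set, and has no continuous right inverse on any nonempty open set.*

We shall conjugate a two-sheeted branched covering by a change of coordinates that hides the branching from every straight line. Work in the real Hilbert space $H=\mathbb C\oplus\ell^2$, whose points are written $(z,x_1,x_2,\dots)$.

**PROPOSITION 3.1.** *There is a bi-Lipschitz homeomorphism $u$ of $H$, with $u(0)=0$ and first component $\zeta:H\to\mathbb C$, such that:*

*(i) $u$ is a local $C^\infty$ diffeomorphism outside $E=\zeta^{-1}(0)$;*

*(ii) $\operatorname{Re}\zeta$ has Gâteaux derivative $0$ at every point of $E$.*

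Bi-Lipschitz maps with a degenerate Gâteaux derivative at a point were constructed by Ives and Preiss [8]. Here the degeneracy must occur at every point of a submanifold of codimension two. We obtain it from corrugations of Nash–Kuiper type [10], using a new coordinate at each scale.

*Proof. Step 1. A diffeomorphism of $\mathbb C\times\mathbb R$.*

Let $\theta_0=2.404\ldots$ be the first positive zero of the Bessel function $J_0$. Thus $\theta_0<\pi$ and $\int_0^\pi\cos(\theta_0\sin s)\,ds=0$. Put
$$\theta(s)=\theta_0\sin s,\qquad c(s)=\int_0^se^{i\theta(\sigma)}\,d\sigma.$$
The curve $c$ is $2\pi$-periodic, and $c(s)\in i\mathbb R$ for $s\in\pi\mathbb Z$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Choose $R>1+\max|c|$ with $R\ge2\max|\chi'|\max|c|$. Let $q$ be the time-one map of the vector field $-(\log\sqrt2)\chi(|z|)\operatorname{Re}z$ on $\mathbb C$. It fixes $i\mathbb R$ pointwise, is the identity for $|z|\ge2$, and equals $\alpha+i\beta\mapsto\alpha/\sqrt2+i\beta$ near $0$. Define $V=V_3\circ V_2\circ V_1$, where
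$$V_1(z,s)=(z-\chi(|z|/R)c(s),\,s),$$
$$V_2(z,s)=(e^{-i\theta(s)\chi(|z|)}z,\,s),$$
$$V_3(z,s)=(q(z),\,s+\tfrac12\chi(|z|)\operatorname{Re}z).$$

The map $V$ is a diffeomorphism fixing the origin. It is the identity for $|z|\ge2R$ and commutes with $s\mapsto s+2\pi$. Hence $V-\mathrm{id}$ and $V^{-1}-\mathrm{id}$ are bounded, together with their derivatives of each order.

Write $Z_s(z)$ for the first component of $V(z,s)$. The maps $Z_s$ are uniformly bi-Lipschitz, and $Z_s(c(s))=0$. If $e^{-i\theta(s)}w=\alpha+i\beta$, direct differentiation gives
$$V'(c(s),s)(w,\sigma)=\Big(\frac{\alpha-\sigma}{\sqrt2}+i\beta,\ \frac{\alpha+\sigma}{2}\Big).\tag{3.1}$$
This is an orthogonal map followed by multiplication of the last coordinate by $1/\sqrt2$.

Put $\Gamma(s,w)=Z_s(c(s)+w)$. We claim that
$$|\operatorname{Re}\Gamma(s,w)|\le C\big(|\operatorname{Re}w|+|\theta(s)|\,|w|\big).\tag{3.2}$$
Indeed, $\Gamma$ is uniformly Lipschitz in $w$. Since $\Gamma(s,0)=0$ and $\partial_s\partial_w\Gamma$ is bounded, we also have $|\partial_s\Gamma|\le C|w|$. For $s\in\pi\mathbb Z$, the map $\Gamma(s,\cdot)$ preserves $i\mathbb R$. Finally, $d[s,\pi\mathbb Z]\le C|\theta(s)|$. These facts give (3.2).

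*Step 2. An infinite composition.*

Let $u_k$ act on the pair $(z,x_k)$ as $r_kV(\cdot/r_k)$ and leave the other coordinates fixed. Put $U_0=\mathrm{id}$ and $U_k=u_k\circ\cdots\circ u_1$. Let $\zeta_k$ be the first component of $U_k$.

The second derivative of $U_k$ has a bound $M_k$ depending only on $r_1,\dots,r_k$. Starting with $t_0=r_0=1$, choose positive numbers $t_k,r_k$ successively so that
$$t_k\le t_{k-1}/2,\qquad M_{k-1}t_k\le1/k,\qquad r_k\le t_k/k,\qquad r_k\le2^{-k}r_{k-1}.\tag{3.3}$$

Call $k$ *active* at $x$ if $|\zeta_{k-1}(x)|<2Rr_k$. If $k$ is not active, then $u_k,u_{k+1},\dots$ all fix $U_{k-1}(x)$ and have derivative $I$ there. Thus the active indices form an initial segment of the positive integers.

If $k+1$ is active, then $|\zeta_k(x)|<2Rr_{k+1}$, and therefore
$$\zeta_{k-1}(x)=r_k\,c(x_k/r_k)+O(r_{k+1}).\tag{3.4}$$
In that case (3.1) shows that $u_k'(U_{k-1}(x))=D_kO_k$. Here $D_k$ multiplies $x_k$ by $1/\sqrt2$, while $O_k$ acts only on $(z,x_k)$ and satisfies
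$$\|O_k\|,\ \|O_k^{-1}\|\le1+C2^{-k}.$$

For $j\ne k$, the operator $D_k$ commutes with $O_j$ and $D_j$. In the chain rule for $U_n'(x)$ we may therefore collect all the factors $D_k$. Their product has norm at most $1$, and its inverse has norm at most $\sqrt2$. The product of the $O_k$ and its inverse are uniformly bounded. There is at most one other nontrivial factor, belonging to the last active index, and it too is uniformly bounded together with its inverse.

Hence all the diffeomorphisms $U_n$ are bi-Lipschitz with one constant. Since $\|U_k(x)-U_{k-1}(x)\|\le Cr_k$, they converge uniformly to a bi-Lipschitz map $u$, and
$$\|u(x)-U_k(x)\|\le Cr_{k+1}\qquad(x\in H).\tag{3.5}$$
The range of $u$ is closed and dense, so $u$ is onto. Clearly $u(0)=0$.

If $\zeta(x)\ne0$, then $|\zeta_k|>2Rr_{k+1}$ near $x$ for some $k$, and $u=U_k$ near $x$. This proves (i). If $\zeta(x)=0$, every index is active at $x$.

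*Step 3. Derivatives at a point $b\in E$.*

Since $\zeta$ is Lipschitz, it suffices to prove that $\operatorname{Re}\zeta(b+th)=o(t)$ as $t\downarrow0$, for every $h$ with finitely many nonzero coordinates. Constants may now depend on $h$, and we consider only indices $k$ beyond the support of $h$.

Put $s_k=b_k/r_k$ and $v_k=\zeta_k'(b)h$. The sequence $(v_k)$ is bounded. Write
$$e^{-i\theta(s_k)}v_{k-1}=\alpha_k+i\beta_k.$$
The $x_k$-coordinate of $U_{k-1}(b+th)$ equals $b_k$ for all $t$. So (3.1) and (3.4) give
$$v_k=\alpha_k/\sqrt2+i\beta_k+O(2^{-k}),\qquad|v_k|^2=|v_{k-1}|^2-\tfrac12\alpha_k^2+O(2^{-k}).$$
Summing the second relation gives $\sum\alpha_k^2<\infty$. The first relation then gives $\operatorname{Re}v_k\to0$.

Moreover,
$$\alpha_k=\cos\theta(s_k)\operatorname{Re}v_{k-1}+\sin\theta(s_k)\operatorname{Im}v_{k-1}.$$
Since $|\theta|\le\theta_0<\pi$, we have $|\theta|\le C|\sin\theta|$. We conclude that
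$$\operatorname{Re}v_{k-1}\to0,\qquad\theta(s_k)v_{k-1}\to0.\tag{3.6}$$

Now let $t_{k+1}\le t<t_k$. By (3.3), both $r_{k+1}$ and $M_{k-1}t^2$ are at most $t/k$. Taylor's formula and (3.4) give
$$\zeta_{k-1}(b+th)=r_kc(s_k)+tv_{k-1}+O(t/k).$$
Applying $u_k$ and using (3.5), we get
$$\zeta(b+th)=r_k\,\Gamma(s_k,tv_{k-1}/r_k)+O(t/k).$$
By (3.2),
$$|\operatorname{Re}\zeta(b+th)|\le Ct\big(|\operatorname{Re}v_{k-1}|+|\theta(s_k)v_{k-1}|+1/k\big).$$
As $t\downarrow0$ we have $k\to\infty$, so (3.6) proves (ii). ∎

*Proof of Theorem 3.1.* Choose a smooth nondecreasing function $\kappa$ on $[-\pi,\pi]$, equal to $0$ on $[-\pi,-\pi/4]$ and to $1$ on $[\pi/4,\pi]$. Define
$$\omega(re^{i\phi})=re^{i(\phi+2\pi\kappa(\phi))}.$$
This map is Lipschitz and is the identity on $\{\operatorname{Re}z\le0\}$. Hence $|\omega(z)-z|\le C|\operatorname{Re}z|$.

Outside $0$, the map $\omega$ is a smooth two-sheeted covering with $\|\omega'(z)^{-1}\|\le1$. Lifting segments gives $d[z,\omega^{-1}(w)]\le|\omega(z)-w|$. Since $\omega$ has degree two on each circle about $0$, it is not injective near $0$ and has no continuous right inverse near $0$.

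Let $\omega$ act on the first coordinate of $H$, and put
$$f=u^{-1}\circ\omega\circ u.$$
Then $f$ is Lipschitz, fixes $E$ pointwise, and satisfies an estimate of the form 3. Outside $E$ it is smooth, and its derivatives and their inverses are uniformly bounded. Also,
$$\|f(x)-x\|\le C|\operatorname{Re}\zeta(x)|\qquad(x\in H).$$
By Proposition 3.1(ii), the Gâteaux derivative of $f$ is the identity at every point of $E$. Thus $f$ has properties 1–3. By conjugacy, it is not injective near $0$ and has no continuous right inverse near $0$.

Finally, on $\ell^2(H)\cong\ell^2$ define
$$F(x^1,x^2,\dots)=(f(x^1),f(x^2),\dots).$$
By dominated convergence, $F$ has Gâteaux derivative $\bigoplus_jf'(x^j)$. Properties 1–3 follow coordinatewise.

Every nonempty open set contains a point whose $j$-th coordinate is $0$ for some $j$. Vary this coordinate alone. Injectivity of $F$ on the open set would give injectivity of $f$ near $0$. Likewise, a continuous right inverse of $F$ on the open set would give one for $f$ near $0$. This proves 4. ∎

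*Remark 3.1.* For Lipschitz maps, Gâteaux differentiability is automatically uniform on compact sets of directions. Thus uniformity on compact sets of directions does not suffice for the inverse function theorem, whereas uniformity on bounded sets does. Adding the identity on a complement extends Theorem 3.1 to every Banach space with a complemented copy of $\ell^2$, for example $L^p(0,1)$ with $1<p<\infty$.

## 4. APPLICATION: IMPLICIT FUNCTIONS FOR INCLUSIONS

Let $P$ be a topological space, let $f:P\times X\to Y$ be single-valued, and let $N:X\to Y$ be an arbitrary set-valued map. Put
$$F(p,x)=f(p,x)+N(x),\qquad G(p)=\{x\mid0\in F(p,x)\}.$$
Assume that $0\in F(p_0,x_0)$, and put $v_0=-f(p_0,x_0)$.

**DEFINITION 4.1**, [15, 3]. A set-valued map $L$ is *strongly regular* at $(x,y)\in\operatorname{gr}L$ *with modulus* $k$ if there are neighbourhoods $V$ of $x$ and $W$ of $y$ such that $y'\mapsto L^{-1}(y')\cap V$ is single-valued and $k$-Lipschitz on $W$.

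**THEOREM 4.1.** *Suppose that:*

*(a) each $f(\cdot,x)$ is continuous, each $f(p,\cdot)$ is Fréchet differentiable, and $f$ is continuous at $(p_0,x_0)$;*

*(b) there is $\gamma>0$ such that, for all $(p,x,v)$ near $(p_0,x_0,v_0)$ with $v\in N(x)$, the map*
$$x'\mapsto f(p,x)+f'_x(p,x)(x'-x)+N(x')$$
*is strongly regular at $(x,f(p,x)+v)$ with modulus $1/\gamma$. The neighbourhoods in Definition 4.1 may depend on $(p,x,v)$.*

*Then there are neighbourhoods $U$ of $p_0$ and $V$ of $x_0$ such that:*

1. *$G(p)\cap V$ consists of exactly one point $g(p)$ for each $p\in U$;*
2. *$\|x-g(p)\|\le\gamma^{-1}d[0,F(p,x)]$ on $U\times V$;*
3. *$g$ is continuous. If $P$ is metric and every $f(\cdot,x)$ is $l$-Lipschitz, then $g$ is $(l/\gamma)$-Lipschitz.*

*Proof.* Let $M=\operatorname{gr}N$ and $b_0=(x_0,v_0)$. For $b=(x,v)\in M$ define two maps on $M$:
$$\Phi_p(x',v')=f(p,x')+v',\qquad L_{p,b}(x',v')=f(p,x)+f'_x(p,x)(x'-x)+v'.$$
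By (b), for $(p,b)$ near $(p_0,b_0)$, the map $L_{p,b}$ is a bi-Lipschitz homeomorphism of a neighbourhood of $b$ in $M$ onto a neighbourhood of $\Phi_p(b)$ in $Y$.

Let $\tau$ be the local inverse of $L_{p_0,b_0}$ on a ball $\Omega=B(0,2\rho)\subset Y$. Take $\rho$ and a neighbourhood $U$ of $p_0$ so small that (b) applies on $U\times\tau(\Omega)$. For $p\in U$ put $f_p=\Phi_p\circ\tau$. This map satisfies (A), with $T_w=L_{p,\tau(w)}\circ\tau$ at $w\in\Omega$.

Let $\xi$ be a path in $\Omega$ such that $f_p\circ\xi$ is $\ell$-Lipschitz, and write $\tau(\xi(t))=(x(t),v(t))$. Hypothesis (b) at $\tau(\xi(t))$ gives, as $t'\to t$,
$$\gamma\|x(t')-x(t)\|\le\ell|t'-t|+o(\|x(t')-x(t)\|).$$
Therefore
$$x(\cdot)\text{ is }(\ell/\gamma)\text{-Lipschitz}.\tag{4.1}$$
If $\xi$ is defined on $[0,1)$, it follows that $x(t)$ converges as $t\to1$. So do $v(t)=f_p(\xi(t))-f(p,x(t))$ and $\xi(t)=L_{p_0,b_0}(x(t),v(t))$. Thus $f_p$ has the continuation property, and it is a local homeomorphism by Theorem 2.1.

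We now choose neighbourhoods independent of $p$, shrinking $U$ as needed. By continuity of $f$ at $(p_0,x_0)$, there is $\eta>0$ such that, for $p\in U$,
$$(x,v)\in M,\quad\|x-x_0\|\le2\eta/\gamma,\quad\|f(p,x)+v\|\le\eta\quad\Longrightarrow\quad(x,v)\in\tau(B(0,\rho)).$$
We may also assume that $y_p=f_p(0)$ lies in $W=B(0,\eta)$.

By (4.1), a lift from $0$ of a segment in $W$ starting at $y_p$ stays in $B(0,\rho)$. It can therefore be continued to the end. Lemma 1.2 gives a continuous right inverse $s_p$ of $f_p$ on $W$, with $s_p(y_p)=0$. By (4.1), the $X$-component $\sigma_p$ of $\tau\circ s_p$ is $(1/\gamma)$-Lipschitz.

Using continuity at $(p_0,x_0)$ again, choose a ball $\Omega_1$ about $0$ with $f_p(\Omega_1)\subset W$ for all $p\in U$. Since $\Omega_1$ is connected, Lemma 1.2(iii) gives $s_p\circ f_p=\mathrm{id}$ on $\Omega_1$.

For sufficiently small $\delta>0$ and $U$, the conditions $(x,v)\in M$, $\|x-x_0\|<\delta$ and $\|f(p,x)+v\|<2\gamma\delta$ imply $(x,v)\in\tau(\Omega_1)$. With $V=B(x_0,\delta)$ we obtain
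$$x\in V,\quad y\in F(p,x),\quad\|y\|<2\gamma\delta\quad\Longrightarrow\quad x=\sigma_p(y).\tag{4.2}$$
Shrink $U$ so that $\|y_p\|<\gamma\delta$, and put $g(p)=\sigma_p(0)$. Then $g(p)\in G(p)\cap V$.

Let $x\in V$ and $y\in F(p,x)$. If $\|y\|<2\gamma\delta$, then (4.2) gives $\|x-g(p)\|\le\|y\|/\gamma$. Otherwise the same inequality follows from $\|x-g(p)\|<2\delta$. This proves 2, and hence 1.

Finally, $f(p',g(p))-f(p,g(p))\in F(p',g(p))$. So assertion 2 gives
$$\|g(p)-g(p')\|\le\gamma^{-1}\|f(p',g(p))-f(p,g(p))\|,$$
which proves 3. ∎

*Remark 4.1.* For $N\equiv\{0\}$, condition (b) says that $f'_x(p,x)$ is invertible with Banach constant at least $\gamma$. This is the derivative hypothesis of [18, Theorem 2.1] in the case of invertible linear prederivatives. The lower semicontinuous implicit map obtained there is therefore, locally, a continuous function. The Fréchet derivative cannot be replaced by the Gâteaux derivative: for the equation $F(x)=p$ of Theorem 3.1, the implicit map is pseudo-Lipschitz around every point of its graph, but has a continuous selection near no parameter value.

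## REFERENCES

1. A. V. Černavskii, *Finite-to-one open mappings of manifolds*, Mat. Sb. 65 (1964), 357–369.
2. F. H. Clarke, *On the inverse function theorem*, Pacific J. Math. 64 (1976), 97–102.
3. A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.
4. J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. 1 (1951), 353–367.
5. I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire 28 (2011), 91–105.
6. I. Ekeland, É. Séré, *A local surjection theorem with continuous inverse in Banach spaces*, arXiv:2309.16906.
7. M. S. Gowda, *Inverse and implicit function theorems for H-differentiable and semismooth functions*, Optim. Methods Softw. 19 (2004), 443–461.
8. D. J. Ives, D. Preiss, *Not too well differentiable Lipschitz isomorphisms*, Israel J. Math. 115 (2000), 343–353.
9. F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math. 21 (1968), 77–110.
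10. N. H. Kuiper, *On $C^1$-isometric imbeddings, I*, Indag. Math. 17 (1955), 545–556.
11. S. Lakzian, *A generalization of the inverse mapping theorem in infinite dimensions*, arXiv:2604.10002.
12. Zs. Páles, *Inverse and implicit function theorems for nonsmooth maps in Banach spaces*, J. Math. Anal. Appl. 209 (1997), 202–220.
13. R. Plastock, *Homeomorphisms between Banach spaces*, Trans. Amer. Math. Soc. 200 (1974), 169–183.
14. M. Rădulescu, S. Rădulescu, *Local inversion theorems without assuming continuous differentiability*, J. Math. Anal. Appl. 138 (1989), 581–590.
15. S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), 43–62.
16. S. M. Robinson, *An implicit-function theorem for a class of nonsmooth functions*, Math. Oper. Res. 16 (1991), 292–309.
17. J. Saint Raymond, *Local inversion for differentiable functions and the Darboux property*, Mathematika 49 (2002), 141–158.
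18. N. D. Yen, *Implicit function theorems for set-valued maps*, Acta Math. Vietnam. 12 (1987), 17–28.
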